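\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\VFL}{V^{\rm FL}}
\newcommand{\Rew}{\mathit{Rew}}
\newcommand{\rhomin}{\rho^{\min}}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v}
\newcommand{\hc}{\widehat c}
\newcommand{\hphi}{\widehat\phi}

\title{Contextual Decision-Making with Knapsacks:\\ Constant Regret from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

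\begin{document}
\maketitle

\begin{abstract}
We consider an agent who spends limited resources on random requests, where the outcome of each action depends on a hidden external factor and all distributions must be learned.
Chen, Ai, Yang, Pan, Wang, and Deng proved that re-solving the empirical fluid LP in every round has constant regret, provided that the true LP has a unique and non-degenerate solution and the external factor is revealed after each round.
We give a short, self-contained proof of their theorem.
It telescopes one inequality for an explicit potential, and needs neither an exit-time analysis nor an exponential tail bound.
The resulting bound is linear rather than quadratic in the number of resources.
The same inequality applies when only non-null actions reveal the external factor.
There, under the tie-breaking property that the earlier proof also uses, it improves the regret from $O(\log T)$ to $O(1)$.
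\end{abstract}

\section{Introduction}

Contextual decision-making with knapsacks (CDMK) is the problem of spending a fixed stock of $n$ resources over $T$ rounds.
Each round brings a random request of one of $k$ types, which the agent answers with an action.
What the action earns and consumes also depends on a random external factor, hidden at the time of the decision.
The agent is told neither distribution.

\begin{example}[Bidding under a budget~\cite{BBP,CAY}]
In a sequence of second-price auctions, the request is the bidder's value, the action is her bid, and the external factor is the best rival bid.
The resource is money, and she does not know what a bid will cost when she places it.
\end{example}

A natural policy solves a linear program (LP) in each round, using the empirical distributions and the budget per remaining round, and then samples an action from the solution.
The main theorem of Chen et al.~\cite[Theorem~3.1]{CAY} bounds the regret of this policy by $O((n^2+k)/D^2)$ as $T\to\infty$.
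Here $D$ is the radius within which the optimal basis of the true LP stays optimal.

Their proof splits the regret into four terms at the first time the budget leaves this radius, and most of the work goes into showing that this time is close to $T$.
The budget process is frozen at the exit time and separated into a martingale and an estimation bias.
The bias is then controlled by a two-phase schedule of error tolerances.
Three exponential tail bounds are used along the way: those of Hoeffding, Azuma--Hoeffding, and Weissman et al.
Can one prove constant regret without locating the exit time at all?
We show that one can.

\subsection{Our Contributions}

\paragraph{One inequality for one round gives the constant regret.}
We value the remaining rounds by the fluid LP linearized at the initial budget, subtract a quartic penalty for the budget's deviation, and take the positive part.
This potential starts at the fluid benchmark.
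It vanishes when the budget has strayed, so those states need no analysis.
In every other state, expanding a fourth power shows that the expected reward pays for the expected drop of the potential, up to a summable error (Lemma~\ref{lem:step}).
Adding these inequalities proves the theorem (Theorem~\ref{thm:full}).
The only probabilistic estimate needed is the fourth moment of an empirical distribution, which comes from the same expansion.
No result of~\cite{CAY} or~\cite{CLY} is assumed, and LP stability is proved directly.

\paragraph{Partial feedback also gives constant regret.}
The one-round inequality does not depend on how the estimates are obtained.
A change of feedback model therefore requires only a new fourth-moment bound.
This removes the $\log T$ from~\cite[Theorem~4.1]{CAY} (Theorem~\ref{thm:partial}).
Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering
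\caption{Regret as $T\to\infty$, where $\Gamma$ is the set of external factors and $\rhomin$ is the smallest per-round budget. The bounds of~\cite{CAY} suppress $|\Gamma|$ and other instance parameters. Ours hide only absolute constants.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
 & Chen et al.~\cite{CAY} & This work\\
\midrule
Full information & $O\bigl((n^2+k)/D^2\bigr)$ & $O\bigl((n+k+|\Gamma|)/D^2\bigr)$\\[2pt]
Partial information & $O\bigl((n^2+k+\log T)/D^2\bigr)$ & $O\bigl((n+(k+|\Gamma|)/(\rhomin)^4)/D^2\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Re-solving under non-degeneracy.}
Jasin and Kumar~\cite{JK} proved bounded loss for re-solving with known distributions through a martingale analysis of the budget.
Balseiro, Besbes, and Pizarro~\cite{BBP} carried that analysis to a general model.
With unknown arrival probabilities, Chen, Li, and Ye~\cite{CLY} obtained constant regret by combining it with a Lagrangian decomposition, and~\cite{CAY} adapts their argument to CDMK.
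These last two papers are the closest to ours, and we know of no other proof of the theorem.
We keep two ideas from this line: the recursion for the budget per remaining round, and the fact that a plan with the optimal basis has no Lagrangian loss.

\paragraph{Potentials and Bellman inequalities.}
Summing the one-round errors of an approximate value function is an established method.
Examples are the Bellman inequalities of Vera, Banerjee, and Gurvich~\cite{VBG}, the myopic regret of Jiang, Ma, and Zhang~\cite{JMZ}, and the Gaussian-smoothed benchmark of Li, Wang, and Zhang~\cite{LWZ}.
Quadratic penalties underlie the constant-regret policies of Gupta~\cite{Gupta} and of Li and Zhang~\cite{LZ}.
These works analyze other policies and do not yield the theorem studied here.
Using fourth moments to make errors summable goes back to Cantelli's proof of the strong law of large numbers.
What we add is the truncated quartic potential, which handles noise, estimation bias, and early depletion in one calculation.

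\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CAY}.
The initial stock is $B_1=\rho T$, where $\rho\in(0,1]^n$ is fixed and has smallest entry $\rhomin$.
Requests $\theta_t$ have mass function $u$ on a set $\Theta$ of size $k$, and external factors $\gamma_t$ have mass function $v$ on a finite set $\Gamma$.
All these variables are independent.
Having seen $\theta_t$ but not $\gamma_t$, the agent picks $a_t$ from a finite set $A^+\cup\{0\}$.
She earns $r_t=r(\theta_t,a_t,\gamma_t)\in[0,1]$ and consumes $c_t=c(\theta_t,a_t,\gamma_t)\in[0,1]^n$, leaving $B_{t+1}=B_t-c_t$.
The functions $r$ and $c$ are known, and both vanish at the null action $0$.
Their averages over $\gamma\sim v$ are $R(\theta,a)$ and $C(\theta,a)$.

Superscripts $i$ index resources, and vector inequalities are coordinatewise.
We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^4}=(\E X^4)^{1/4}$ for a real random variable $X$, and $\E_t$ for expectation given rounds $1,\dots,t-1$.
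In our theorems and proofs, $O(\cdot)$ hides only absolute constants.

\paragraph{The fluid benchmark.}
A \emph{plan} is a map $\phi:\Theta\times A^+\to[0,\infty)$ with $\sum_a\phi(\theta,a)\le1$ for every $\theta$.
For a per-round budget $\kappa\ge0$, consider the LP over plans
\[
J(\kappa;u,v)\coloneqq\max_{\phi}\ \sum_{\theta,a}u(\theta)R(\theta,a)\phi(\theta,a)
\quad\text{s.t.}\quad
\sum_{\theta,a}u(\theta)C(\theta,a)\phi(\theta,a)\le\kappa .
\]
For other distributions $u',v'$, the LP $J(\kappa;u',v')$ is defined in the same way, with $R$ and $C$ averaged under $v'$.
Put $J^*=J(\rho;u,v)\in[0,1]$.
The benchmark is $\VFL=TJ^*$, and the regret is $\VFL-\Rew$, where $\Rew=\E\sum_t r_t$.

\paragraph{Information feedback model.}
Under \emph{full information}, $\gamma_t$ is revealed after every round.
Under \emph{partial information}, it is revealed after exactly those rounds with $a_t\ne0$.
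Let $\hu_t$ and $\hv_t$ be the empirical distributions of the requests and external factors observed before round $t$.
When there is no sample, they are arbitrary fixed distributions.
Their errors are
\[
\epsilon^u_t\coloneqq\|\hu_t-u\|_1\le2,\qquad \epsilon^v_t\coloneqq\|\hv_t-v\|_1\le2 .
\]

\section{The Re-Solving Heuristic}\label{sec:full}

Algorithm~\ref{alg} is the policy of~\cite{CAY}, with ties between optimal plans broken by any fixed rule.
For the analysis, we let a stopped algorithm play the null action and keep updating its estimates.
Then $B_t$, $\rho_t$, $\hu_t$, and $\hv_t$ are defined for all $t\le T$.

\begin{algorithm}[ht]
\caption{Re-solving with empirical estimation~\cite{CAY}.}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Set $\rho_t\gets B_t/(T-t+1)$ and compute an optimal plan $\hphi_t$ of $J(\rho_t;\hu_t,\hv_t)$.
\STATE On seeing $\theta_t$, play each $a\in A^+$ with probability $\hphi_t(\theta_t,a)$, and play $0$ otherwise.
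\STATE Update the stock and the estimates. Stop if $B^i_{t+1}<1$ for some $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:lp}
The LP $J(\rho;u,v)$ has exactly one optimal plan $\phi^*$, and $\phi^*$ is non-degenerate: among its entries and its $n+k$ slacks, exactly $n+k$ are positive.
\end{assumption}

\begin{definition}\label{def:stable}
The \emph{pattern} of a feasible plan consists of its support, its binding resources (those whose constraint is tight), and its binding requests (those with $\sum_a\phi(\theta,a)=1$).
Let $\cS$ be the set of binding resources of $\phi^*$.
A number $D>0$ is a \emph{stability factor} if the plan returned for $J(\kappa;u',v')$ has the pattern of $\phi^*$ whenever $\kappa\ge0$ and
\begin{equation}\label{eq:stable}
\|u'-u\|_\infty\le D,\quad \|v'-v\|_1\le D,\quad
|\kappa^i-\rho^i|\le D\ \ (i\in\cS),\quad \kappa^i\ge\rho^i-D\ \ (i\notin\cS).
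\end{equation}
\end{definition}

The next fact is standard LP sensitivity analysis~\cite{BT}, and we include its proof in Appendix~\ref{app:stable}.

\begin{proposition}[Stability]\label{prop:stable}
Under Assumption~\ref{ass:lp}, a stability factor exists, and every stability factor is smaller than $\rhomin$.
\end{proposition}

From now on, $D$ is any stability factor. We can now state the main theorem.

\begin{theorem}\label{thm:full}
Suppose that Assumption~\ref{ass:lp} holds and feedback is full. For every $T\ge2$, Algorithm~\ref{alg} has regret
\[
\VFL-\Rew=O\left(\frac{n+k+|\Gamma|}{D^2}+\frac{n^2(k+|\Gamma|)^{3/2}}{D^7}\cdot\frac{\log T}{\sqrt T}\right).
\]
In particular, the regret is bounded in $T$, and it is $O((n+k+|\Gamma|)/D^2)$ as $T\to\infty$.
\end{theorem}

This contains~\cite[Theorem~3.1]{CAY}, whose bound $O((n^2+k)/D^2)$ is also stated for $T\to\infty$ and omits the dependence on $|\Gamma|$.
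The constant $D$ there is the maximal radius in~\eqref{eq:stable}.
Our bound is continuous in $D$, so it also holds at the supremum of all stability factors.

We now define the potential.
Let $\lambda\ge0$ and $\mu\ge0$ be optimal dual variables for the resource and request constraints of $J(\rho;u,v)$.
Duality and Proposition~\ref{prop:stable} give
\begin{equation}\label{eq:dual}
J^*=\lambda^\top\rho+\sum_\theta\mu(\theta),\qquad
\lambda^i=0\ \ (i\notin\cS),\qquad
D\|\lambda\|_1\le\lambda^\top\rho\le1 .
\end{equation}
We measure the deviation of a budget $\kappa$ in units of $D$, ignoring any surplus of a non-binding resource:
\[
z^i(\kappa)\coloneqq
\begin{cases}
(\kappa^i-\rho^i)/D,& i\in\cS,\\
\min\{\kappa^i-\rho^i,0\}/D,& i\notin\cS.
\end{cases}
\]
The potential is
\[
\Phi_t\coloneqq(T-t+1)\max\{F(\rho_t),0\},\qquad
F(\kappa)\coloneqq J^*+\lambda^\top(\kappa-\rho)-24\|z(\kappa)\|^4 .
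\]
Note that $\Phi_1=\VFL$.
By~\eqref{eq:dual}, $\lambda^\top(\kappa-\rho)=D\lambda^\top z(\kappa)\le\|z(\kappa)\|$.
Since $1+d\le24d^4$ for $d\ge1/2$,
\begin{equation}\label{eq:F}
F(\kappa)>0\quad\Longrightarrow\quad \|z(\kappa)\|<\tfrac12\ \text{ and }\ F(\kappa)\le J^*+\lambda^\top(\kappa-\rho)\le\tfrac32 .
\end{equation}
Finally, put $G\coloneqq2\sqrt n/D$ and $x_t\coloneqq(\epsilon^u_t+\epsilon^v_t)/D$.
The theorem follows by summing the first lemma below and inserting the second. All three proofs are in Appendix~\ref{app:full}.

\begin{lemma}[One round]\label{lem:step}
Under Assumption~\ref{ass:lp} and either feedback model, if $s\coloneqq T-t\ge G^2$, then
\[
\Phi_t-\E_t[r_t+\Phi_{t+1}]\le 3x_t\ind(x_t>1)+24G^4\left(\frac{35}{s^2}+\frac{256\,t\,x_t^3}{s}\right).
\]
\end{lemma}

\begin{lemma}[Estimation]\label{lem:moment}
For all $t\le T$, $\|\epsilon^u_t\|_{L^4}\le3\sqrt{k/t}$. With full information, also $\|\epsilon^v_t\|_{L^4}\le3\sqrt{|\Gamma|/t}$.
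\end{lemma}

The fourth power is chosen for the following reason.
Re-solving does not pull $\rho_t$ back toward $\rho$.
However, the penalty is weighted by the number of remaining rounds, and this weight falls by one in each round.
With $d=\|z(\rho_t)\|$, a penalty $d^p$ therefore releases $d^p$ per round, while noise costs about $G^2d^{p-2}/s$.
The net cost is at most of order $(G^2/s)^{p/2}$, whatever the value of $d$.
For $p=2$ these costs sum to order $\log T$, and for $p=4$ their sum is bounded.

\section{Partial Information Feedback}\label{sec:partial}

With partial information the agent learns about $v$ only by acting, so the tie-breaking rule matters.

\begin{assumption}\label{ass:tie}
For each plan returned to Algorithm~\ref{alg}, either some resource is binding or all requests are binding.
\end{assumption}

Since rewards are nonnegative, an optimal plan with the largest $\sum_{\theta,a}\phi(\theta,a)$ has this property, so the assumption does not restrict the instance.
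The proof of~\cite[Lemma~D.3]{CAY} uses the property implicitly, and some such rule is necessary.
To see this, take one request, one resource with $\rho=1/2$, and one non-null action with $c=1$ and $r=\gamma$ uniform on $\{0,1\}$.
Assumption~\ref{ass:lp} holds.
If the first observed $\gamma$ is $0$, the zero plan is optimal for the empirical LP.
A solver that keeps returning it never obtains another sample, and its regret is linear.

\begin{theorem}\label{thm:partial}
Suppose that Assumptions~\ref{ass:lp} and~\ref{ass:tie} hold and feedback is partial.
Let $N=(k+|\Gamma|)/(\rhomin)^4$. For every $T\ge2$, Algorithm~\ref{alg} has regret
\[
\VFL-\Rew=O\left(\frac{n+N}{D^2}+\frac{n^2N^{3/2}}{D^7}\cdot\frac{\log T}{\sqrt T}\right).
\]
\end{theorem}

The right side is bounded in $T$, so as $T\to\infty$ it improves the $O((n^2+k+\log T)/D^2)$ bound of~\cite[Theorem~4.1]{CAY}.
That proof bounds the longest gap between two samples, which costs a logarithm.
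We only need the total number of samples, and it grows linearly because the budget cannot run low early in the horizon.
This gives the following lemma, proved with the theorem in Appendix~\ref{app:partial}.

\begin{lemma}\label{lem:partial}
Let $\sigma=\rhomin/2$ and $T\ge1/\sigma$. With partial information and Assumption~\ref{ass:tie}, for all $t\le T$,
\[
\|\epsilon^v_t\|_{L^4}\le36\,\sigma^{-2}\sqrt{(k+|\Gamma|)/t}.
\]
\end{lemma}

\section{Concluding Remarks}

For a unique and non-degenerate fluid solution, the constant regret of empirical re-solving follows from one inequality for a truncated quartic potential.
Learning enters only through the fourth moment of the estimation error, which is why one argument covers both feedback models.
We have not optimized the term that vanishes with $T$.
The worst-case and continuous results of~\cite{CAY} concern different hypotheses and are not reproved here.

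\appendix
\section*{\centering Appendix}

Appendix~\ref{app:full} is the complete proof of the main theorem. Appendix~\ref{app:partial} is needed only for partial information.

\section{Missing Proofs in Section~\ref{sec:full}}\label{app:full}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:sum}

By Lemma~\ref{lem:moment}, the number $M=18(k+|\Gamma|)/D^2$ satisfies
\begin{equation}\label{eq:M}
\|x_t\|_{L^4}\le\sqrt{M/t}\qquad\text{for all }t\le T.
\end{equation}
Let $h=\lceil G^2\rceil$. The regret is at most $T$, so we may assume $T>h$.
Take expectations in Lemma~\ref{lem:step} and sum over $t\le T-h$.
We have $\Phi_1=\VFL$, $\Phi_{T-h+1}\le3h/2$ by~\eqref{eq:F}, and $\E x_t^3\le(M/t)^{3/2}$ by~\eqref{eq:M}. Rewards are nonnegative, so
\[
\VFL-\Rew\le\frac{3h}2+3\sum_{t\le T}\E[x_t\ind(x_t>1)]
+O(G^4)\sum_{s\ge h}\frac1{s^2}
+O(G^4M^{3/2})\sum_{t<T}\frac1{\sqrt t\,(T-t)} .
\]
Since $x\ind(x>1)\le\min\{x,x^4\}$ for $x\ge0$, the first sum is at most
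$\int_0^\infty\min\{(M/t)^{1/2},(M/t)^2\}\,{\rm d}t=3M$.
The second is at most $2/h\le2/G^2$.
The third equals $\frac1T\sum_{t<T}\bigl(\frac1{\sqrt t}+\frac{\sqrt t}{T-t}\bigr)$, which is at most $(3+\log T)/\sqrt T$. Hence
\begin{equation}\label{eq:general}
\VFL-\Rew=O\left(G^2+M+G^4M^{3/2}\,\frac{\log T}{\sqrt T}\right).
\end{equation}
Substituting $G^2=4n/D^2$ and the value of $M$ proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

For any vectors $z$ and $y$,
\begin{equation}\label{eq:quartic}
\|z+y\|^4\le\|z\|^4+4\|z\|^2z^\top y+8\|z\|^2\|y\|^2+3\|y\|^4 .
\end{equation}
To see this, square $\|z\|^2+(2z^\top y+\|y\|^2)$ and use $(2z^\top y+\|y\|^2)^2\le6\|z\|^2\|y\|^2+3\|y\|^4$.

Now write $z=z(\rho_t)$, $d=\|z\|$, and $x=x_t$.
If $F(\rho_t)\le0$, then $\Phi_t=0$, and the lemma holds because $r_t,\Phi_{t+1}\ge0$.
Otherwise $d<1/2$ by~\eqref{eq:F}.
Then $\rho_t^i\ge\rho^i-D/2\ge D/2$ and $B_t^i\ge G^2D/2\ge1$ for all $i$, so the algorithm has not stopped.

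Let $\bar c=\E_tc_t$, and let $\hc$ be the expected consumption of $\hphi_t$ under $(\hu_t,\hv_t)$.
In each coordinate, these are the means of one $[0,1]$-valued function under $u\otimes v$ and under $\hu_t\otimes\hv_t$.
The two product distributions are within $\epsilon^u_t+\epsilon^v_t$ in $\ell_1$.
Together with the feasibility of $\hphi_t$, this gives
\begin{equation}\label{eq:plan}
\|\hc-\bar c\|_\infty\le Dx,\qquad \hc\le\rho_t .
\end{equation}
If $x\le1$, then $(\rho_t,\hu_t,\hv_t)$ satisfies~\eqref{eq:stable}, so $\hphi_t$ has the pattern of $\phi^*$.

Since $\Phi_{t+1}\ge sF(\rho_{t+1})$ and $s\rho_{t+1}=(s+1)\rho_t-c_t$,
\[
\Phi_t-\E_t[r_t+\Phi_{t+1}]\le
\underbrace{J^*+\lambda^\top(\bar c-\rho)-\E_tr_t}_{P}
+24\,\bigl(\underbrace{s\,\E_t\|z(\rho_{t+1})\|^4-(s+1)d^4}_{Q}\bigr).
\]

\paragraph{The linear part.}
Suppose $x\le1$.
By complementary slackness and the shared pattern, $u(\theta)(R(\theta,a)-\lambda^\top C(\theta,a))=\mu(\theta)$ on the support of $\hphi_t$, and $\sum_a\hphi_t(\theta,a)=1$ whenever $\mu(\theta)>0$.
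Thus $\E_tr_t-\lambda^\top\bar c=\sum_\theta\mu(\theta)$, and $P=0$ by~\eqref{eq:dual}.
If instead $x>1$, then~\eqref{eq:plan}, \eqref{eq:F}, and~\eqref{eq:dual} give
\[
P\le J^*+\lambda^\top(\rho_t-\rho)+D\|\lambda\|_1x\le\tfrac32+x\le3x .
\]

\paragraph{The quartic part.}
By the definition of $z$, we have $\rho_t\ge\rho+Dz$, with equality in coordinate $i$ if $i\in\cS$ or $z^i\ne0$.
Let $\xi=(\rho+Dz-c_t)/D$, so that $\|\xi\|\le d+\sqrt n/D\le G$.
From $\rho_{t+1}=\rho_t+(\rho_t-c_t)/s$ we get $(\rho_{t+1}-\rho)/D\ge z+\xi/s$, with equality on $\cS$. Therefore
\[
\|z(\rho_{t+1})\|\le\|z+\xi/s\| .
\]
We also have $z^\top\E_t\xi\le Gxd$.
For $x>1$, this follows from Cauchy--Schwarz.
For $x\le1$, the slack $\rho_t-\hc\ge0$ vanishes on $\cS$, while $z\le0$ outside $\cS$, so~\eqref{eq:plan} gives
\[
z^\top\E_t\xi=\frac{z^\top(\rho_t-\bar c)}D\le\frac{z^\top(\hc-\bar c)}D\le\sqrt n\,xd\le Gxd .
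\]
Applying~\eqref{eq:quartic} with $y=\xi/s$ now yields
\[
Q\le\Bigl(4Gxd^3-\frac{d^4}2\Bigr)+\Bigl(\frac{8G^2d^2}s-\frac{d^4}2\Bigr)+\frac{3G^4}{s^3}
\le256\,G^3x^3d+\frac{35G^4}{s^2}.
\]
Here the first bracket is positive only if $d<8Gx$, and the second is at most $32G^4/s^2$ by AM--GM.
Finally, $(s+1)(\rho_t-\rho)=\sum_{j<t}(\rho-c_j)$ shows that $d\le Gt/s$.
The bounds on $P$ and $Q$ give the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $Z_j$ be a vector martingale with $Z_0=0$ and increments of norm at most $b$.
Then $\E\|Z_j\|^2\le b^2j$.
Apply~\eqref{eq:quartic} with $z=Z_j$ and $y=Z_{j+1}-Z_j$. The term linear in $y$ has mean zero, so $\E\|Z_{j+1}\|^4\le\E\|Z_j\|^4+(8j+3)b^4$. Summing gives
\begin{equation}\label{eq:martingale}
\E\|Z_j\|^4\le4b^4j^2 .
\end{equation}
The lemma is trivial for $t=1$.
For $t\ge2$, write $(t-1)(\hu_t-u)=\sum_{j<t}(e_{\theta_j}-u)$, where $e_\theta$ is a unit coordinate vector.
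This is such a martingale with $b=\sqrt2$.
As $\|\cdot\|_1\le\sqrt k\,\|\cdot\|$ on $\mathbb R^k$, we obtain $\|\epsilon^u_t\|_{L^4}\le2\sqrt{k/(t-1)}\le3\sqrt{k/t}$.
With full information, the same argument applies to $\hv_t$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Add slack variables to put the LP in standard form with $n+k$ equations.
The unique optimum is a vertex, so its $n+k$ positive variables form a basis.
A small increase of any one non-basic variable keeps the basic ones positive, and by uniqueness it strictly lowers the objective.
Thus all non-basic reduced costs are negative.
Invertibility of the basis matrix, positivity of the basic variables, and negativity of these reduced costs persist under small changes of $(\kappa,u',v')$.
Together they make the basic solution the unique optimum, with the same pattern.
Raising $\kappa^i$ by any amount for $i\notin\cS$ only raises the slack of resource $i$, which is basic.
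Hence every sufficiently small $D$ is a stability factor.

Suppose that a stability factor satisfies $D\ge\rho^i$.
Use the true distributions in~\eqref{eq:stable}, and let $\kappa$ be $\rho$ with its $i$th entry set to $0$.
The returned plan consumes none of resource $i$, and $i$ is binding for it.
Since $\phi^*$ has the same support, it also consumes none.
So $i$ is not binding for $\phi^*$, a contradiction. \qed

\section{Missing Proofs in Section~\ref{sec:partial}}\label{app:partial}

\subsection{Proof of Theorem~\ref{thm:partial}}

If $T<2/\rhomin$, the regret is at most $T<2/D$.
Otherwise Lemmas~\ref{lem:moment} and~\ref{lem:partial} give~\eqref{eq:M} with $M=O(N/D^2)$.
Appendix~\ref{app:sum} derives~\eqref{eq:general} from~\eqref{eq:M} under either feedback model, and this is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:partial}}

The case $t=1$ is trivial, so let $t\ge2$ and $\ell=\lceil\sigma(t-1)\rceil$. Then $\sigma t/2\le\ell\le t-1$.
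Write $I_j=\ind(a_j\ne0)$ and $Y_t=\sum_{j<t}I_j$.

In a round $j\le\ell$, every resource has $B_j^i\ge2\sigma T-(j-1)\ge\sigma T\ge1$.
So the algorithm is running, and $\rho_j^i\ge\sigma$ for all $i$.
By Assumption~\ref{ass:tie}, under $(\hu_j,\hv_j)$ the plan $\hphi_j$ either always acts or consumes at least $\sigma$ of some resource in expectation.
An action consumes at most $1$, so in both cases $\sum_{\theta,a}\hu_j(\theta)\hphi_j(\theta,a)\ge\sigma$.
Hence $\E_jI_j\ge\sigma-\epsilon^u_j$. Summing over $j\le\ell$ gives
\[
\frac{\sigma^2t}2\le Y_t+W,\qquad
W\coloneqq\Bigl|\sum_{j\le\ell}(\E_jI_j-I_j)\Bigr|+\sum_{j\le\ell}\epsilon^u_j .
\]
Multiplying by $\epsilon^v_t\le2$, we obtain
\begin{equation}\label{eq:count}
\frac{\sigma^2t}2\,\epsilon^v_t\le Y_t\,\epsilon^v_t+2W .
\end{equation}
By~\eqref{eq:martingale} and Lemma~\ref{lem:moment}, $\|W\|_{L^4}\le\sqrt{2t}+6\sqrt{kt}\le8\sqrt{kt}$.
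Moreover, $Y_t(\hv_t-v)=\sum_{j<t}I_j(e_{\gamma_j}-v)$, also when $Y_t=0$.
This sum is a martingale, because $\gamma_j$ is independent of $a_j$ and the past.
So~\eqref{eq:martingale} gives $\|Y_t\epsilon^v_t\|_{L^4}\le2\sqrt{|\Gamma|t}$.
The right side of~\eqref{eq:count} thus has $L^4$ norm at most $18\sqrt{(k+|\Gamma|)t}$, and dividing by $\sigma^2t/2$ proves the lemma. \qed

\end{document}
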